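# Double Descent of Synthetic Regressing Control at $T_0^{3/2}$ Control Units

Claude

*Autonomous unpublished manuscript*

**Abstract.** The synthetic regressing control (SRC) method regresses the treated unit on each control unit separately and combines the fits with weights in the unit cube. Screening is recommended once the number $J$ of control units approaches the number $T_0$ of pre-treatment periods. This paper asks how many control units the method can use without screening. In a linear factor model with random loadings and Gaussian errors, we determine the post-treatment risk to first order whenever $J$ grows like a power of $T_0$ larger than $1/2$. There is no transition at $J=T_0$. The risk is a function of $J/T_0^{3/2}$, given by three scalar equations. It is an explicit multiple of $J^{1/2}T_0^{-3/4}$ when this ratio is small, and it is $\sigma^2/\log(J/T_0^{3/2})$ when the ratio is large. In between, SRC is inconsistent and overstates the factor loading of the treated unit. Discarding weakly correlated control units removes the peak.

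## 1. Introduction

The synthetic control (SC) method predicts the untreated outcomes of a treated unit by a convex combination of control units (Abadie et al., 2010). The SRC method of Zhu (2023) first replaces each control unit by its univariate regression fit to the treated unit. It then weights these fits by minimizing a Mallows criterion over $[0,1]^J$, which lets the synthetic unit leave the convex hull of the controls.

However, the simplex is also what protects the SC method from overfitting a large donor pool. It is natural to expect that SRC, like least squares, breaks down when $J$ is comparable to $T_0$. Zhu (2023) accordingly recommends screening when $J\ge 4T_0/5$.

In this article, we show that the breakdown occurs much later and is temporary. The univariate regressions impose an implicit constraint that limits the use of every control unit except those nearly uncorrelated with the treated unit. When the loadings have a positive density, about $J/\sqrt{T_0}$ units are of this kind. They can absorb a fixed fraction of the pre-treatment noise only when their number is of order $T_0$, that is, when $J$ is of order $T_0^{3/2}$.

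Our main result gives the risk, the loading of the synthetic unit and the pre-treatment fit below, at and above this scale. Over the range considered, SRC is consistent exactly when $|\log(J/T_0^{3/2})|\to\infty$. At the critical scale it can be less accurate than the pre-treatment mean of the treated unit.

Section 2 reviews related work. Section 3 describes SRC and its implicit constraint. Section 4 presents the model and the main theorem. Section 5 treats non-Gaussian errors and screening, and Section 6 discusses limitations. Proofs are in Appendix A.

## 2. Related Work

This article is closest to studies of synthetic controls with many units. Ferman (2021) gives conditions under which SC is asymptotically unbiased even when $J$ exceeds $T_0$. Zhang et al. (2022) establish asymptotic optimality of SC with fixed or diverging $J$. Spiess et al. (2023) document double descent for linear regression and a single descent for SC. These results for SC concern weights that sum to one. For SRC, Zhu (2023) states an asymptotic optimality theorem but gives no rate for the risk.

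Our study also relates to sign-constrained regression. SRC is a nonnegative garrote (Breiman, 1995) with univariate initial estimates and an upper bound on the weights. The uniLasso of Chatterjee et al. (2025) is a close relative, whose high-dimensional theory concerns sparse linear models. Meinshausen (2013) and Slawski and Hein (2013) show that sign constraints act like an $\ell_1$ constraint when all signed predictors have a positive margin along one direction. We use their idea in Sections 3.2 and 5. In our main theorem the margin vanishes, and the distribution of the small margins determines the risk.

A third related literature concerns interpolation. Hastie et al. (2022) and Li and Wei (2021) compute risk curves when the number of predictors is proportional to the sample size. Bunea et al. (2022) study minimum-$\ell_2$-norm interpolation in factor models. Wang et al. (2022) obtain the risk $\sigma^2/\log(d/n)$ for minimum-$\ell_1$-norm interpolation with $d$ isotropic Gaussian predictors and $n$ observations, and Kur and Pathak (2026) refine their result. The right tail of our curve has the same form, with $J/\sqrt{T_0}$ in place of $d$. To our knowledge, the scale $T_0^{3/2}$ and the curve on that scale are new.

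Our main tool is the convex Gaussian min-max theorem (Gordon, 1988; Thrampoulidis et al., 2014). As in Miolane and Montanari (2021), we locate the estimator by proving stability of an auxiliary problem. Here the feasible set and the penalty depend on both the design and the response, so the theorem applies only after a reduction.

## 3. Synthetic Regressing Control

### 3.1 Overview

Unit 1 is treated after period $T_0$, and units $j=2,\dots,J+1$ are controls. Sums over $j$ run over the controls. Let $\bar y_j$ be the pre-treatment mean of unit $j$, and let $\mathbf y_j\in\mathbb R^{T_0}$ contain its *demeaned* pre-treatment outcomes. Define

$$\hat\theta_j=\frac{\mathbf y_j^\top\mathbf y_1}{\|\mathbf y_j\|^2},\qquad \hat r_j=\frac{\mathbf y_j^\top\mathbf y_1}{\|\mathbf y_j\|\|\mathbf y_1\|},\qquad \hat{\mathbf y}_1(\mathbf w)=\sum_j w_j\hat\theta_j\mathbf y_j .$$

Given $\hat\sigma^2\ge0$, the SRC weights are

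$$\hat{\mathbf w}\in\arg\min_{\mathbf w\in[0,1]^J}\Big\{\|\mathbf y_1-\hat{\mathbf y}_1(\mathbf w)\|^2+2\hat\sigma^2\sum_jw_j\Big\},\tag{1}$$

with ties broken by any rule based on the demeaned data. With $\hat\beta_j=\hat w_j\hat\theta_j$, the SRC estimator is

$$\hat Y_{1t}(0)=\bar y_1+\sum_j\hat\beta_j(Y_{jt}-\bar y_j).$$

### 3.2 An Implicit Constraint in the SRC Method

Write $\hat{\mathbf y}=\hat{\mathbf y}_1(\hat{\mathbf w})$. Shrinking $\hat{\mathbf w}$ toward zero is feasible and cannot decrease the criterion. Differentiating along this direction gives $\|\hat{\mathbf y}\|^2\le\mathbf y_1^\top\hat{\mathbf y}$, so $\mathbf y_1^\top\hat{\mathbf y}\le\|\mathbf y_1\|^2$ by the Cauchy–Schwarz inequality. Since $\mathbf y_1^\top\hat{\mathbf y}=\|\mathbf y_1\|^2\sum_j\hat w_j\hat r_j^2$, every data set satisfies

$$\sum_j\hat w_j\hat r_j^2\le1 .\tag{2}$$

Thus SRC obeys a simplex-type constraint in which each unit is charged its univariate $R^2$. Together with $\hat w_j\le1$, this bounds the $\ell_1$ norm of the standardized coefficients. For every $x>0$,

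$$\sum_j\hat w_j|\hat r_j|\le\frac1x+x\,\#\{j:|\hat r_j|<x,\ \hat w_j>0\}.\tag{3}$$

The size of the pool enters only through its weakly correlated members.

## 4. The Risk Curve

### 4.1 A Model Framework

We consider the linear factor model of Example 1 in Zhu (2023), with random control loadings:

$$Y_{jt}(0)=\mu_j+\boldsymbol\lambda_t^\top\mathbf f_j+\epsilon_{jt}.$$

The number of factors $p$ and the treated loading $\mathbf f_1\ne\mathbf 0$ are fixed, and the constants $\mu_j$ are arbitrary.

**Assumption 1.** Factors, errors and control loadings are mutually independent. The $\boldsymbol\lambda_t$ are i.i.d. with mean zero, covariance $\mathbf I_p$ and finite fourth moments. The $\epsilon_{jt}$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$.

**Assumption 2.** The control loadings are i.i.d. with a Lipschitz density $q$ satisfying $q(\mathbf 0)>0$ and $q(\mathbf f)\le Ce^{-\|\mathbf f\|/C}$ for some $C$.

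**Assumption 3.** The quantity $\hat\sigma^2$ depends only on the demeaned pre-treatment data, and $\hat\sigma^2=s+O_p(T_0^{-1/2})$ for a constant $s>0$.

Assumption 2 holds for every nondegenerate normal distribution, whatever its mean. Assumption 3 covers the known-variance criterion of Zhu (2023), and it allows $s\ne\sigma^2$.

The target is $\mu_{1t}(0)=\mu_1+\boldsymbol\lambda_t^\top\mathbf f_1$. Let $R$ be the mean squared error of $\hat Y_{1t}(0)$ for $t>T_0$, conditional on the loadings and all pre-treatment variables. With $\hat{\mathbf m}=\sum_j\hat\beta_j\mathbf f_j$ denoting the loading of the synthetic unit,

$$R=\|\hat{\mathbf m}-\mathbf f_1\|^2+\sigma^2\|\hat{\boldsymbol\beta}\|^2+\Big\{\bar\epsilon_1-\bar{\boldsymbol\lambda}^\top(\hat{\mathbf m}-\mathbf f_1)-\sum_j\hat\beta_j\bar\epsilon_j\Big\}^2,\tag{4}$$

where bars denote pre-treatment means.

### 4.2 Rationale for the Scale $T_0^{3/2}$

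Put $v^2=\|\mathbf f_1\|^2+\sigma^2$, $\rho=\|\mathbf f_1\|/v$, $\tau=\sigma/v$ and $\eta=s/v^2$, so that $\rho^2+\tau^2=1$. Let $q_0=\int_{\mathbf f_1^\perp}q$ be the density of $\mathbf f_j^\top\mathbf f_1/\|\mathbf f_1\|$ at zero.

The following count is motivation only. The statistic $\mathbf y_j^\top\mathbf y_1/(\sigma\|\mathbf y_1\|)$ is approximately $\sqrt{T_0}\,\mathbf f_j^\top\mathbf f_1/(\sigma v)$ plus a standard normal variable. Near zero, its absolute values therefore occur at a rate of about $\kappa T_0$ per unit length, where

$$\kappa=\frac{2\sigma q_0}{\rho}\,\frac{J}{T_0^{3/2}}.\tag{5}$$

These units have $\hat r_j^2$ of order $1/T_0$, so (2) allows order $T_0$ of them to receive weights of order one. The parameter $\kappa$ measures whether the pool contains that many.

### 4.3 Determination of the Curve

Let $Z\sim\mathcal N(0,1)$. Independently, let $D=1+\|\mathbf f\|^2/\sigma^2$, where $\mathbf f$ has density $q/q_0$ on the hyperplane $\mathbf f_1^\perp$. If $p=1$, then $q_0=q(0)$ and $D=1$. For a function $F(g,Z,D)$, write

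$$\langle F\rangle=\kappa\int_0^\infty\mathbb E\,F(g,Z,D)\,dg .$$

For $\omega,\delta>0$ and $0<\chi\le1$, define

$$\Gamma=\min\Big\{\Big(\omega Z-\frac{\delta g+\eta D/g}{\chi}\Big)_+,\ \frac gD\Big\},\qquad b^2=\langle\Gamma^2\rangle .$$

Consider the equations

$$1-\chi=\langle\mathbf 1\{0<\Gamma<g/D\}\rangle,\tag{6a}$$

$$\omega^2=\tau^2(1+\delta)^2+b^2,\tag{6b}$$

$$(1+\delta)(1-\tau^2\chi)=\langle g\Gamma\rangle .\tag{6c}$$

At a solution, set

$$\mathcal R(\kappa)=\rho^2\delta^2+b^2,\qquad \mathcal E(\kappa)=\chi^2\omega^2-2\chi\tau^2\delta(1+\delta)+\delta^2 .$$

Let $m_3=\mathbb EZ_+^3=\sqrt{2/\pi}$.

**Proposition 1.** *For every $\kappa>0$, the system (6) has a unique solution, and this solution is continuous in $\kappa$. Moreover:*

1. *As $\kappa\to0$, $\mathcal R(\kappa)\sim\rho\,(2m_3\tau^3\kappa/3)^{1/2}$ and $\mathcal E(\kappa)\to\tau^2$.*
2. *As $\kappa\to\infty$, $\mathcal R(\kappa)\sim\tau^2/\log\kappa$ and $\mathcal E(\kappa)\to0$.*
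3. *If $s=\sigma^2$ and $\rho^2\le1/2$, then $\max_\kappa\mathcal R(\kappa)\ge c_D$, where $c_D>0$ depends only on the law of $D$.*

### 4.4 Risk of the SRC Estimator

The following theorem identifies $\mathcal R$ as the post-treatment risk and $\mathcal E$ as the pre-treatment fit.

**Theorem 1.** *Suppose Assumptions 1–3 hold and $T_0^{1/2+c}\le J\le T_0^{1/c}$ for some constant $c>0$. Let $\kappa$ be given by (5). There is a constant $C$ such that, with probability tending to one as $T_0\to\infty$, each of*

$$\|\hat{\mathbf m}-(1+\delta)\mathbf f_1\|,\qquad \big|\sigma\|\hat{\boldsymbol\beta}\|-vb\big|,\qquad \big|T_0^{-1}\|\mathbf y_1-\hat{\mathbf y}\|^2-v^2\mathcal E(\kappa)\big|$$

*is at most $T_0^{-1/4}\log^CT_0$. Furthermore,*

$$\frac{R}{v^2\,\mathcal R(\kappa)}\to_p1 .$$

The theorem allows $\kappa$ to tend to zero or to infinity. Combining it with Proposition 1 gives three regimes.

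**Corollary 1.** *Under the conditions of Theorem 1, the following statements hold.*

1. *If $J/T_0^{3/2}\to0$, then*
$$R=\{1+o_p(1)\}\,\sigma^2\Big(\frac43m_3q_0\|\mathbf f_1\|\Big)^{1/2}\frac{J^{1/2}}{T_0^{3/4}}.$$
2. *If $\kappa\to\kappa_0\in(0,\infty)$, then $R\to_pv^2\mathcal R(\kappa_0)>0$ and $\hat{\mathbf m}\to_p\{1+\delta(\kappa_0)\}\mathbf f_1$, with $\delta(\kappa_0)>0$.*
3. *If $J/T_0^{3/2}\to\infty$, then*
$$R=\{1+o_p(1)\}\,\frac{\sigma^2}{\log(J/T_0^{3/2})}.$$

For $J$ proportional to $T_0$, the risk is of order $T_0^{-1/4}$, whatever the constant of proportionality. Throughout the first regime, the mean squared pre-treatment residual tends to $\sigma^2$. In the third regime it tends to zero, and yet SRC is consistent. The penalty level $s$ affects neither leading constant.

In the second regime, the synthetic unit responds too strongly to the common factors. This is the opposite of the attenuation usually caused by noisy regressors. The pre-treatment mean $\bar y_1$ has limiting risk $\|\mathbf f_1\|^2$. By part 3 of Proposition 1, it outperforms SRC at the peak when $s=\sigma^2$ and $\rho^2<\min(c_D,1/2)$.

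For small pools, (4) and the inequality $\|\hat{\mathbf m}\|^2\le\|\hat{\boldsymbol\beta}\|^2\sum_j\|\mathbf f_j\|^2$ show that $R$ is at least of order $1/J$. As the pool grows, the risk thus falls from a constant to nearly $T_0^{-1/2}$, rises to a constant, and falls again.

Appendix A.5 constructs weights in $[0,1]^J$ with risk $O_p(J^{-1}+T_0^{-1})$. Hence the ratio of $R$ to the risk of the best weights diverges throughout the range of Theorem 1. In this model, the analogue for conditional risks of the optimality property in Zhu (2023) therefore fails well before $J$ reaches $T_0$.

## 5. Extensions

We consider two extensions. First, consistency up to nearly $T_0^{3/2}$ units does not require Gaussian errors. Second, the peak disappears if we fix a threshold $r>0$, discard the units with $|\hat r_j|<r$, and solve (1) on the rest.

**Theorem 2.** *In Assumption 1, let the factors be sub-Gaussian, and let the errors have any fixed sub-Gaussian law with mean zero and variance $\sigma^2$. Suppose Assumption 2 holds, $0\le\hat\sigma^2=O_p(1)$ and $J\to\infty$.*

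1. *Without screening, if $J=o\{(T_0/\log T_0)^{3/2}\}$, then*
$$R=O_p\big(J^{1/3}\sqrt{\log J/T_0}+J^{-1}\big)=o_p(1).$$
2. *There is $r_0>0$, depending on $q$, $\mathbf f_1$ and $\sigma$, such that screening at any fixed $r\in(0,r_0]$ gives*
$$R=O_p\big(\sqrt{\log J/T_0}+J^{-1}\big)\quad\text{whenever }\log J=o(T_0).$$

The screened risk is of smaller order than the unscreened risk throughout the range of Theorem 1. The screened pool still contains a positive fraction of the $J$ units. Thus screening need not reduce the pool below $T_0$ to be effective.

## 6. Discussion

This paper locates the overfitting threshold of SRC at $T_0^{3/2}$ control units and determines the risk below, at and above it. It also shows that a fixed correlation threshold removes the peak.

Several limitations remain. First, the exact curve is proved for independent Gaussian errors, and only upper bounds are proved beyond that case. Second, Assumption 2 describes a broad pool with some weakly related units, whereas a hand-picked pool may have none. Third, Theorem 1 takes the penalty level as given through Assumption 3. We do not analyze the particular variance estimators in Zhu (2023). Fourth, we do not prove that $\mathcal R$ has a single local maximum. Finally, the results are asymptotic, and we report no simulations of their accuracy in short panels.

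## Appendix A: Proofs of Results

Positive constants $c,C$ may depend on the model and may change between occurrences. We write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail. Sections A.1–A.3 apply to *any* solution of (6). Uniqueness is deduced afterwards.

### A.1 Existence and Asymptotics of Solutions

Define

$$\alpha=\frac{\delta}{\chi\omega},\qquad \nu=\frac{\eta}{\chi\omega},\qquad \ell=\ell(g,D)=\alpha g+\frac{\nu D}g,$$

so that $\Gamma=\min\{\omega(Z-\ell)_+,g/D\}$. Also put

$$k=\langle\mathbf 1\{0<\Gamma<g/D\}\rangle,\quad K=\langle\bar\Phi(\ell)\rangle,\quad a_*=\langle g\Gamma\rangle,\quad P_*=\eta\langle D\Gamma/g\rangle .$$

We have $\Gamma\le g$ and $\ell\ge\alpha g$, and $\Gamma\le\omega(Z-\ell)$ on $\{\Gamma>0\}$. With Gaussian integration by parts, these give

$$b^2\le a_*,\qquad k\le K\le\frac\kappa\alpha,\qquad \omega^2k=\omega\langle Z\Gamma\rangle\ge b^2+\frac{\delta a_*+P_*}\chi.\tag{A.1}$$

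**Claim.** *If $\kappa$ and $a_*$ are bounded, $\omega\asymp1$ and $\chi\to0$, then $K\to0$.*

Here $\nu\to\infty$. Passing to subsequences, either $\alpha\ge c$ or $\alpha\to0$. In the first case the claim follows by dominated convergence.

In the second case, the region $g/D\le\nu^{2/3}$ contributes at most $\kappa\,\mathbb E[D]\,\nu^{2/3}\bar\Phi(\nu^{1/3})=o(1)$ to $K$. On its complement,

$$\mathbb E_Z\Gamma\ge\frac{c\,\bar\Phi(\ell)}{1+\ell},\qquad \frac{1+\ell}g\le\nu^{-2/3}+\alpha+\nu^{-1/3}=o(1).$$

The complement thus contributes $o(1)\,a_*$, which proves the claim.

**Existence.** In (6b) and (6c), replace the factor $1+\delta$ by $1+\delta'$, where $\delta'=\min(\delta,\tau^2/\rho^2)$. For fixed $(\omega,\chi)$, the integral $a_*$ decreases strictly and continuously from $\infty$ to $0$ as $\delta$ increases. The modified (6c) therefore defines a continuous function $\delta(\omega,\chi)$, and $\rho^2\le a_*\le\rho^{-2}$.

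Consider the rectangle $[\tau,2\rho^{-2}]\times[\chi_0,1]$. The function $\omega^2-\tau^2(1+\delta')^2-b^2$ is negative at $\omega=\tau$. It is positive at $\omega=2\rho^{-2}$, because $b^2\le a_*$. The function $k-(1-\chi)$ is positive at $\chi=1$. By the claim, it is negative at $\chi=\chi_0$ if $\chi_0$ is small. The Poincaré–Miranda theorem gives a common zero.

At this zero $a_*\ge(1+\delta')k$, so (A.1) and (6b) yield $\tau^2(1+\delta')^2k\ge\delta(1+\delta')k/\chi$. Hence

$$\delta\le\chi\tau^2(1+\delta).\tag{A.2}$$

It follows that $\delta\le\tau^2/\rho^2$, so the zero solves (6). The same calculation with $\delta'=\delta$ shows that every solution satisfies (A.2), and consequently

$$\tau\le\omega\le\rho^{-2},\qquad \rho^2\le a_*\le\rho^{-2},\qquad \alpha\le C,\qquad \nu\ge c,\qquad P_*\le C.\tag{A.3}$$

**Bounded $\kappa$.** Since $K\ge1-\chi$, the claim gives $\chi\ge c$, and so $\nu\asymp1$. Substituting $g=x/\alpha$ gives

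$$a_*=\frac{\kappa}{\alpha^2}\int_0^\infty x\,\mathbb E\tilde\Gamma\,dx,\qquad b^2=\frac\kappa\alpha\int_0^\infty\mathbb E\tilde\Gamma^2\,dx,\tag{A.4}$$

where $\tilde\Gamma=\min\{\omega(Z-x-\alpha\nu D/x)_+,\ x/(\alpha D)\}$. Both integrals lie between positive constants. Thus $\alpha\asymp b^2\asymp\sqrt\kappa$ and $K\le C\sqrt\kappa$.

As $\kappa\to0$, we obtain $\chi\to1$, $\delta=O(\sqrt\kappa)$, $\omega\to\tau$ and $a_*\to\rho^2$. Dominated convergence in (A.4) gives

$$\rho^2\sim\frac{\kappa\tau m_3}{6\alpha^2},\qquad b^2\sim\frac{\kappa\tau^2m_3}{3\alpha}.$$

Eliminating $\alpha$ proves part 1 of Proposition 1.

**Large $\kappa$.** Let $\kappa\to\infty$. Put $\ell_0=2\sqrt{\alpha\nu}$ and $g_0=\sqrt{\nu/\alpha}\ge c$. With $g=g_0x$, we have $\ell=\ell_0H$, where $H=(x+D/x)/2\ge1$. If $\ell_0$ were bounded along a subsequence, the region $1\le x\le2$, $D\le2$ would give $a_*\ge c\kappa$, contradicting (A.3). So $\ell_0\to\infty$.

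The sets $\{H\le1+\varepsilon\}$ shrink to the point $(x,D)=(1,1)$ as $\varepsilon\downarrow0$. Each has positive measure, because $q(\mathbf 0)>0$. Outside such a set, the integral of $(1+x)\bar\Phi(\ell_0H)$ is $O(e^{-(1+\varepsilon)\ell_0^2/2})$, since $H\ge x/2$. Therefore

$$K=\kappa g_0\,e^{-(1+o(1))\ell_0^2/2},$$

and the measure proportional to $\bar\Phi(\ell)\,dx\,\mathbb P(dD)$ concentrates at $(1,1)$, also after weighting by $x$.

Given $Z>\ell$, the variable $\ell(Z-\ell)$ is stochastically dominated by a standard exponential variable and converges to it as $\ell\to\infty$. Near $(1,1)$, the cap $g/D$ is bounded away from zero. Hence

$$k\sim K,\qquad a_*\sim\frac{K\omega g_0}{\ell_0}=\frac{K\omega}{2\alpha},\qquad b^2\sim\frac{2K\omega^2}{\ell_0^2}.$$

Since $\alpha\le C$, we have $\nu\to\infty$ and thus $\chi\to0$. It follows in turn that $K\to1$, $\delta\to0$, $b\to0$, $\omega\to\tau$, $a_*\to1$ and $\alpha\to\tau/2$. Then $g_0\asymp\ell_0$, so $\ell_0^2\sim2\log\kappa$. This gives $b^2\sim\tau^2/\log\kappa$ and $\delta\asymp\chi\asymp1/\log\kappa$, proving part 2.

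Combining the two cases, uniformly over $\kappa>0$ and all solutions,

$$\alpha\asymp\min(\sqrt\kappa,1),\qquad b^2+K+\delta\le C\alpha,\qquad \chi^{-1}\le C\log(2+\kappa).\tag{A.5}$$

### A.2 A Lemma on Matching Loadings

From now on, divide the control outcomes by $\sigma$, the treated outcomes by $v$, and $\hat\sigma^2$ by $v^2$. This leaves $\hat{\mathbf w}$ and $\kappa$ unchanged. In the new units, control errors have variance one, the treated error has variance $\tau^2$, $\|\mathbf f_1\|=\rho$, and $\kappa=2q_0J/(\rho T_0^{3/2})$.

Put $D_j=1+\|\mathbf f_j\|^2$ and $\mathbf m(\boldsymbol\beta)=\sum_j\beta_j\mathbf f_j$. Given a unit vector $\mathbf u$, write $\mathbf f=f^\parallel\mathbf u+\mathbf f^\perp$ with $\mathbf f^\perp\perp\mathbf u$.

**Lemma 1.** *There are $\vartheta_0,c_0,C_0>0$ with the following property. Let $\mathbf u\to_p\mathbf f_1/\rho$ be independent of the control loadings. Let $0<\vartheta\le\vartheta_0$ with $J\vartheta\to\infty$, and let*

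$$I=\{j:\vartheta\le|f_j^\parallel|\le2\vartheta,\ \|\mathbf f_j^\perp\|\le1\}.$$

*With probability tending to one, $|I|\asymp J\vartheta$, and every $\mathbf d$ with $\vartheta\|\mathbf d^\perp\|\le c_0d^\parallel$ equals $\mathbf m(\boldsymbol\beta)$ for some $\boldsymbol\beta$ supported on $I$ with*

$$\beta_jf_j^\parallel\ge0,\qquad |\beta_j|\le\frac{C_0d^\parallel}{J\vartheta^2}.$$

*Proof.* The count $|I|$ is conditionally binomial with mean of order $J\vartheta$. Put $\tilde{\mathbf f}_j=(f_j^\parallel/\vartheta,\mathbf f_j^\perp)$, and define $\tilde{\mathbf d}$ likewise.

As $\vartheta\to0$ and $\mathbf u\to\mathbf f_1/\rho$, the law of $\tilde{\mathbf f}_j$ given $j\in I$ tends to a product law. Its first factor is uniform on $[-2,-1]\cup[1,2]$, and its second has a density on the unit ball of $\mathbf f_1^\perp$. The limiting second-moment matrix is positive definite and block diagonal, with first entry $7/3$. By the law of large numbers, $\mathbf N=|I|^{-1}\sum_{j\in I}\tilde{\mathbf f}_j\tilde{\mathbf f}_j^\top$ is as close to this matrix as we wish when $\vartheta_0$ is small.

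Set $\beta_j=|I|^{-1}\tilde{\mathbf f}_j^\top\mathbf N^{-1}\tilde{\mathbf d}$ for $j\in I$. Then $\mathbf m(\boldsymbol\beta)=\mathbf d$. For small $\vartheta_0$ and $c_0$,

$$\beta_j=\frac{d^\parallel}{\vartheta|I|}\Big(\frac{3f_j^\parallel}{7\vartheta}+e_j\Big)\quad\text{with }|e_j|\le\frac17,$$

which gives the sign and the bound. $\square$

### A.3 Proof of Theorem 1

Let $n=T_0-1$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $\|X\|\le Y\log^Cn$ with probability tending to one, for some constant $C$. Such bounds hold simultaneously over the $j$ and $\boldsymbol\beta$ under discussion. We write $X\doteq Y$ if $X-Y\prec n^{-1/2}$.

Put $\zeta=n^{-1/2}/\alpha$. By (A.5) and the range of $J$, we have $\zeta\le n^{-c}$ and $\chi^{-1}\prec1$. The proof uses (5) only up to a factor $1+O(n^{-1/2})$.

**Step 1: Simplifying the feasible set.** In an orthonormal basis of the demeaned vectors, $\mathbf y_j=\boldsymbol\Lambda\mathbf f_j+\boldsymbol\epsilon_j\in\mathbb R^n$. For the controls, the $\boldsymbol\epsilon_j$ are independent standard normal vectors. Define

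$$\mathbf e=\frac{\mathbf y_1}{\|\mathbf y_1\|},\qquad \hat{\mathbf f}=\frac{\boldsymbol\Lambda^\top\mathbf e}{\sqrt n},\qquad \xi_j=\mathbf e^\top\boldsymbol\epsilon_j,\qquad g_j=\mathbf e^\top\mathbf y_j=\sqrt n\,\hat{\mathbf f}^\top\mathbf f_j+\xi_j,$$

and take $\mathbf u=\hat{\mathbf f}/\|\hat{\mathbf f}\|$. The moment assumptions, Gaussian tail bounds and a union bound give

$$\frac{\|\mathbf y_1\|}{\sqrt n}\doteq1,\qquad \hat{\mathbf f}\doteq\mathbf f_1,\qquad \frac{\boldsymbol\Lambda^\top\boldsymbol\Lambda}n\doteq\mathbf I_p,\qquad \mathbf f_j\prec1,\qquad \frac{\|\mathbf y_j\|^2}{nD_j}\doteq1 .$$

Hence $\hat\theta_j/\theta_j\doteq1$, where $\theta_j=g_j/(\sqrt nD_j)$. Define

$$\mathcal B=\{\boldsymbol\beta:0\le\beta_j/\theta_j\le1\text{ for all }j\},\qquad P(\boldsymbol\beta)=\frac\eta n\sum_j\frac{\beta_j}{\theta_j},$$

$$\Psi(\boldsymbol\beta)=\frac12\Big\|\mathbf e-n^{-1/2}\sum_j\beta_j\mathbf y_j\Big\|^2+P(\boldsymbol\beta).$$

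For a suitable $\varepsilon_n=n^{-1/2}\log^Cn$, multiplication by $1-\varepsilon_n$ maps the coefficients feasible in (1) into $\mathcal B$, and conversely. Comparison with $\boldsymbol\beta=\mathbf 0$ shows that the minimizers of both problems have bounded $n^{-1/2}\|\sum_j\beta_j\mathbf y_j\|$ and bounded $P$. For such vectors, shrinking by $1-\varepsilon_n$ and exchanging $\Psi$ with the criterion in (1), divided by $2n$, each cost $O_\prec(n^{-1/2})$. Thus $\tilde{\boldsymbol\beta}=(1-\varepsilon_n)\hat{\boldsymbol\beta}$ satisfies

$$\tilde{\boldsymbol\beta}\in\mathcal B,\qquad \Psi(\tilde{\boldsymbol\beta})\doteq\min_{\mathcal B}\Psi.\tag{A.6}$$

**Step 2: Gaussian comparison.** We use the following result (Thrampoulidis et al., 2014, Theorem II.1 and inequality (21)). Let the matrix $\mathbf U$ and the vectors $\mathbf G,\mathbf h$ have i.i.d. standard normal entries. Let $\mathcal S,\mathcal T$ be compact and $F$ continuous, and set

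$$X_1=\min_{\boldsymbol\beta\in\mathcal S}\max_{\mathbf z\in\mathcal T}\{\mathbf z^\top\mathbf U\boldsymbol\beta+F(\boldsymbol\beta,\mathbf z)\},$$

$$X_2=\min_{\boldsymbol\beta\in\mathcal S}\max_{\mathbf z\in\mathcal T}\{\|\boldsymbol\beta\|\mathbf G^\top\mathbf z-\|\mathbf z\|\mathbf h^\top\boldsymbol\beta+F(\boldsymbol\beta,\mathbf z)\}.$$

Then $\mathbb P(X_1<x)\le2\mathbb P(X_2\le x)$. If both sets are convex and $F$ is convex-concave, then also $\mathbb P(X_1>x)\le2\mathbb P(X_2\ge x)$.

Condition on $\mathcal F$, the $\sigma$-field generated by $\boldsymbol\Lambda$, $\mathbf y_1$ and all $(\mathbf f_j,\xi_j)$. This fixes $\mathcal B$ and $P$. Let the rows of $\mathbf Q$ be an orthonormal basis of $\mathbf e^\perp$, and put $\mathbf M=\mathbf Q\boldsymbol\Lambda/\sqrt n$. The matrix $\mathbf U$ with columns $\mathbf Q\boldsymbol\epsilon_j$ is standard normal given $\mathcal F$. Define the linear functions

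$$A=n^{-1/2}\sum_j\beta_j\xi_j,\qquad B=n^{-1/2}\sum_j\beta_jh_j,\qquad a=n^{-1/2}\sum_j\beta_jg_j=\hat{\mathbf f}^\top\mathbf m+A .$$

Then

$$\Psi=\tfrac12(1-a)^2+\tfrac12\|\mathbf M\mathbf m+n^{-1/2}\mathbf U\boldsymbol\beta\|^2+P.$$

Apply the comparison using $\|\mathbf x\|^2/2=\max_{\mathbf z}(\mathbf z^\top\mathbf x-\|\mathbf z\|^2/2)$, with $\mathbf z$ restricted to a ball. Since $\mathcal B$ is compact, the restriction is almost surely inactive for all large radii, so we may let the radius tend to infinity. The auxiliary objective is

$$\psi=\tfrac12(1-a)^2+\tfrac12\Big(\big\|\mathbf M\mathbf m+n^{-1/2}\|\boldsymbol\beta\|\mathbf G\big\|-B\Big)_+^2+P .$$

For every compact $\mathcal F$-measurable set $\mathcal S\subseteq\mathcal B$, we obtain

$$\mathbb P(\min_{\mathcal S}\Psi<x)\le2\mathbb P(\min_{\mathcal S}\psi\le x),\qquad \mathbb P(\min_{\mathcal B}\Psi>x)\le2\mathbb P(\min_{\mathcal B}\psi\ge x).\tag{A.7}$$

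Let $\boldsymbol\Sigma=\mathbf I_p-\mathbf f_1\mathbf f_1^\top\succeq\tau^2\mathbf I_p$ and $\mathbf W=(\boldsymbol\Sigma^{1/2}\mathbf m,\boldsymbol\beta)$. We have $\mathbf M^\top\mathbf M\doteq\boldsymbol\Sigma$, $n^{-1/2}\mathbf M^\top\mathbf G\doteq\mathbf 0$ and $\|\mathbf G\|^2/n\doteq1$. So the norm inside $\psi$ equals $\|\mathbf W\|\{1+O_\prec(n^{-1/2})\}$, uniformly in $\boldsymbol\beta$.

**Step 3: A candidate minimizer.** Put

$$\omega_1=\tau^2(1+\delta),\qquad \omega_2=\{\rho^2\tau^2(1+\delta)^2+b^2\}^{1/2},\qquad \mathbf m_*=(1+\delta)\mathbf f_1 .$$

The system (6) gives $k=1-\chi$, $\omega^2=\omega_1^2+\omega_2^2$, and

$$a_*=1+\delta-\chi\omega_1=\rho^2(1+\delta)+k\omega_1,\qquad \mathcal E=(1-a_*)^2+\chi^2\omega_2^2.\tag{A.8}$$

Let $z_j=\operatorname{sgn}(g_j)(\omega_1\xi_j+\omega_2h_j)/\omega$. Define $\boldsymbol\beta^*\in\mathcal B$ by

$$V_j=\omega\{z_j-\ell(|g_j|,D_j)\},\qquad \Gamma_j=\min\{(V_j)_+,|g_j|/D_j\},\qquad \beta_j^*=n^{-1/2}\operatorname{sgn}(g_j)\Gamma_j .$$

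We show that

$$\|\boldsymbol\beta^*\|^2\doteq b^2,\qquad A(\boldsymbol\beta^*)\doteq k\omega_1,\qquad B(\boldsymbol\beta^*)\doteq k\omega_2,\qquad P(\boldsymbol\beta^*)\doteq P_*,\tag{A.9}$$

$$a(\boldsymbol\beta^*)-a_*\prec\zeta,\qquad \mathbf m^\perp(\boldsymbol\beta^*)\prec1,\qquad \#\{j:V_j>-1/\log n\}\prec n.\tag{A.10}$$

Condition on $(\boldsymbol\Lambda,\mathbf y_1)$, on the event where the bounds of Step 1 for these variables hold. The triples $(\mathbf f_j,\xi_j,h_j)$ are then i.i.d. At $\boldsymbol\beta^*$, the quantities $\|\boldsymbol\beta\|^2$, $A$, $B$, $P$, $\alpha a$ and $n^{-1/2}\mathbf m^\perp$ have the form $n^{-1}\sum_jF_j$. The respective summands are

$$\Gamma^2,\quad \operatorname{sgn}(g)\Gamma\xi,\quad \operatorname{sgn}(g)\Gamma h,\quad \eta D\Gamma/|g|,\quad \alpha|g|\Gamma,\quad \operatorname{sgn}(g)\Gamma\mathbf f^\perp .$$

Truncate to $|\xi|,|h|,\|\mathbf f^\perp\|\le\log^2n$. With probability tending to one, this removes no unit. It changes the limiting integrals below by less than any negative power of $n$, because $\Gamma>0$ requires $\alpha|g|\le z$ and $\kappa/\alpha$ grows at most polynomially.

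Let $E$ be the set of truncated $(g,\xi,h)$ with $z>\ell(|g|,1)-1/(\omega\log n)$. Every summand vanishes outside $E$. On $E$ we have $\alpha|g|\prec1$ and $\nu/|g|\prec1$. Therefore every summand, and its Lipschitz constant as a function of $D$, is $\prec1$. We also have

$$\kappa\int_E\varphi(\xi)\varphi(h)\,dg\,d\xi\,dh\prec\alpha.\tag{A.11}$$

For $\kappa\le1$, this holds because the left side is at most $C\kappa/\alpha\asymp\alpha$. For $\kappa>1$, we have $\alpha\asymp1$, and the region $\ell(|g|,1)>\log n$ is negligible. Elsewhere, $D\le1+\log^{-2}n$ implies $\ell(|g|,D)\le\ell(|g|,1)+1/\log n$, and hence

$$\bar\Phi\{\ell(|g|,1)-1/(\omega\log n)\}\le C\,\bar\Phi\{\ell(|g|,D)\}.$$

Since $q(\mathbf 0)>0$, such values of $D$ have probability at least $c\log^{1-p}n$. The bound $K\le C$ now gives (A.11).

On $E$, we have $f^\parallel=(g-\xi)/(\sqrt n\|\hat{\mathbf f}\|)\prec\zeta$. Map $\mathbf u^\perp$ onto $\mathbf f_1^\perp$ by a rotation within $O_\prec(n^{-1/2})$ of the identity, and let $\mathbf x$ be the image of $\mathbf f^\perp$. Then $D=1+\|\mathbf x\|^2+O_\prec(\zeta^2)$. The density of $(g,\xi,h,\mathbf x)$, multiplied by $J/n$, is

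$$\frac{J\,q(\mathbf f)}{n^{3/2}\|\hat{\mathbf f}\|}\varphi(\xi)\varphi(h)=\frac{\kappa}{2q_0}\{q(\mathbf x)+O_\prec(\zeta)\}\varphi(\xi)\varphi(h).$$

The range of $\mathbf x$ has volume $\prec1$. By (A.11), dropping the error terms in $D$ and in the density changes the mean of each $n^{-1}\sum_jF_j$ by $O_\prec(\zeta\alpha)=O_\prec(n^{-1/2})$. Each variance is $\prec\alpha/n$, and the expected number of units in $E$ is $\prec n\alpha$.

Under $(g,\xi,h)\mapsto-(g,\xi,h)$, the first five summands are even and the last is odd. For fixed $g>0$, the conditional means of $\xi$ and $h$ given $z$, under $\varphi(\xi)\varphi(h)$, are $\omega_1z/\omega$ and $\omega_2z/\omega$. Since $\langle Z\Gamma\rangle=\omega k$, the six limiting integrals are $b^2$, $k\omega_1$, $k\omega_2$, $P_*$, $\alpha a_*$ and $\mathbf 0$. The inequalities of Chebyshev and Markov give (A.9) and (A.10).

**Step 4: An upper bound for the auxiliary problem.** The vector $\boldsymbol\beta^*$ need not have the right loading, so we correct it. By (A.8)–(A.10) and $\|\hat{\mathbf f}\|m^\parallel=a-A$, there is a constant $L$ such that, with probability tending to one,

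$$|m^\parallel(\boldsymbol\beta^*)-(1+\delta)\rho|\le\zeta\log^Ln,\qquad \|\mathbf m^\perp(\boldsymbol\beta^*)\|\le\log^Ln .$$

Set $\vartheta=\zeta\log^2n$, $\zeta'=\zeta\log^{L+3}n$, and

$$\mathbf d=(1+\delta)\rho\,\mathbf u-(1-\zeta')\mathbf m(\boldsymbol\beta^*).$$

Then $d^\parallel\asymp\zeta'$ and $\vartheta\|\mathbf d^\perp\|=o(d^\parallel)$. Since $J\ge c\alpha^2n^{3/2}$, we also have $J\vartheta\ge\sqrt n$ and $J\vartheta^3\to\infty$. Lemma 1 supplies a vector $\boldsymbol\beta'$ with $\mathbf m(\boldsymbol\beta')=\mathbf d$.

For $j\in I$, the quantity $\sqrt n|f_j^\parallel|\ge c\log^2n$ dominates $\max_j|\xi_j|$. So $\theta_j$ has the sign of $f_j^\parallel$, and $|\theta_j|\asymp\vartheta$. It follows that

$$0\le\beta_j'/\theta_j\le C\zeta'/(J\vartheta^3)\le\zeta',$$

and $\boldsymbol\beta^\circ=(1-\zeta')\boldsymbol\beta^*+\boldsymbol\beta'$ lies in $\mathcal B$. Moreover,

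$$\|\boldsymbol\beta'\|_1\prec1,\qquad \|\boldsymbol\beta'\|_\infty+\|\boldsymbol\beta^*\|_\infty\prec n^{-1/2},\qquad P(\boldsymbol\beta')\prec(n\vartheta)^{-1}\prec n^{-1/2}.$$

By (A.5), $\zeta'(b^2+k)\prec n^{-1/2}$. So the first three relations in (A.9) also hold for $\boldsymbol\beta^\circ$, and $P(\boldsymbol\beta^\circ)\le P_*+O_\prec(n^{-1/2})$.

By construction, $\mathbf m(\boldsymbol\beta^\circ)\doteq\mathbf m_*$. Hence $a(\boldsymbol\beta^\circ)\doteq a_*$ and $\|\mathbf W(\boldsymbol\beta^\circ)\|\doteq\omega_2$. With $\psi_*=\mathcal E/2+P_*$, (A.8) gives

$$\min_{\mathcal B}\psi\le\psi_*+O_\prec(n^{-1/2}).\tag{A.12}$$

**Step 5: A lower bound with stability.** Consider any $\boldsymbol\beta\in\mathcal B$ with $\psi(\boldsymbol\beta)\le\psi_*+1$. Then $a$ and $P$ are bounded. The Cauchy–Schwarz inequality gives $n^{-1/2}\|\boldsymbol\beta\|_1\le(aP/\eta)^{1/2}\le C$. Thus $B\prec1$, and then $\mathbf W\prec1$.

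Let $\mathbf W_*=(\boldsymbol\Sigma^{1/2}\mathbf m_*,\boldsymbol\beta^*)$ and $\Delta=\|\mathbf W\|\|\mathbf W_*\|-\mathbf W^\top\mathbf W_*\ge0$. Since $\|\mathbf W_*\|\doteq\omega_2$ and $\boldsymbol\Sigma\mathbf m_*=\omega_1\mathbf f_1$,

$$\omega_2\|\mathbf W\|\doteq\Delta+\omega_1(a-A)+\boldsymbol\beta^\top\boldsymbol\beta^* .$$

Use $x_+^2/2\ge\chi\omega_2x-\chi^2\omega_2^2/2$, expand $(1-a)^2$ around $a_*$, and recall that $a_*-1+\chi\omega_1=\delta$. This gives

$$\psi\ge\tfrac12(a-a_*)^2+\chi\Delta+\tfrac12(1-a_*^2-\chi^2\omega_2^2)+\mathcal L(\boldsymbol\beta)-O_\prec(n^{-1/2}),$$

where

$$\mathcal L(\boldsymbol\beta)=\delta a-\chi(\omega_1A+\omega_2B)+\chi\boldsymbol\beta^\top\boldsymbol\beta^*+P=\frac{\chi}{\sqrt n}\sum_j|\beta_j|(\Gamma_j-V_j).$$

The number $\Gamma_j$ is the projection of $V_j$ onto $[0,|g_j|/D_j]$, an interval that contains $\sqrt n|\beta_j|$. Term by term, therefore,

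$$\mathcal L(\boldsymbol\beta)-\mathcal L(\boldsymbol\beta^*)\ge\frac\chi{\sqrt n}\sum_j|\beta_j|(V_j)_- .$$

By (A.9), (A.10) and $\delta\le C\alpha$, we have $\mathcal L(\boldsymbol\beta^*)\doteq\delta a_*-\chi k\omega^2+\chi b^2+P_*$. By (A.8),

$$\tfrac12(1-a_*^2-\chi^2\omega_2^2)+\delta a_*-\chi k\omega^2+\chi b^2-\tfrac12\mathcal E=\chi\{\omega_1(a_*-k\omega_1)+b^2-\omega_2^2\}=0 .$$

Combining these relations yields

$$\psi(\boldsymbol\beta)\ge\psi_*+\tfrac12(a-a_*)^2+\chi\Delta+\frac\chi{\sqrt n}\sum_j|\beta_j|(V_j)_--O_\prec(n^{-1/2}).\tag{A.13}$$

Now suppose that $\psi(\boldsymbol\beta)\le\psi_*+n^{-1/2}\log^{C_1}n$ for a constant $C_1$. Each of the three nonnegative terms following $\psi_*$ in (A.13) is then $\prec n^{-1/2}$. Let $\gamma=\|\mathbf W\|/\|\mathbf W_*\|\prec1$. Since $\chi^{-1}\prec1$,

$$\|\mathbf W-\gamma\mathbf W_*\|^2=2\gamma\Delta\prec n^{-1/2}.$$

On the $O_\prec(n)$ indices with $V_j>-1/\log n$, apply the Cauchy–Schwarz inequality to $\boldsymbol\beta-\gamma\boldsymbol\beta^*$. On the other indices, $\beta_j^*=0$ and the sum in (A.13) controls $\sum|\beta_j|$. Together these give

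$$n^{-1/2}\|\boldsymbol\beta-\gamma\boldsymbol\beta^*\|_1\prec n^{-1/4}.$$

As $\xi_j,h_j\prec1$, it follows that $(\mathbf m,A,B)=\gamma(\mathbf m_*,k\omega_1,k\omega_2)+O_\prec(n^{-1/4})$. By (A.8), $a=\gamma a_*+O_\prec(n^{-1/4})$. But $a-a_*\prec n^{-1/4}$ and $a_*\ge\rho^2$, so $\gamma-1\prec n^{-1/4}$.

The two squared terms in $\psi$ therefore sum to $\mathcal E/2+O_\prec(n^{-1/4})$. Since $\psi(\boldsymbol\beta)\doteq\psi_*$, this also determines $P$, and we conclude that

$$\|\mathbf m-\mathbf m_*\|+\big|\|\boldsymbol\beta\|-b\big|+|P-P_*|\prec n^{-1/4}.\tag{A.14}$$

**Step 6: Return to SRC.** By (A.6), (A.7), (A.12) and (A.13), we have $\Psi(\tilde{\boldsymbol\beta})\doteq\psi_*$. Choose $C_1$ so that $\Psi(\tilde{\boldsymbol\beta})<x:=\psi_*+n^{-1/2}\log^{C_1}n$ with probability tending to one.

Let $\mathcal S\subseteq\mathcal B$ be the set where the left side of (A.14) is at least $n^{-1/4}\log^{C_2}n$. It is compact and $\mathcal F$-measurable. For large $C_2$, Step 5 gives $\mathbb P(\min_{\mathcal S}\psi\le x)\to0$. By (A.7), $\tilde{\boldsymbol\beta}\notin\mathcal S$ with probability tending to one. The three bounds of the theorem follow, because

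$$T_0^{-1}\|\mathbf y_1-\hat{\mathbf y}\|^2\doteq2\{\Psi(\tilde{\boldsymbol\beta})-P(\tilde{\boldsymbol\beta})\}.$$

The control means $\bar\epsilon_j$ are independent of the demeaned data, so the last term of (4) is $O_p(1/n)$. Thus $\sqrt R=\sqrt{\mathcal R(\kappa)}+O_\prec(n^{-1/4})$. Section A.1 and the range of $J$ give $\mathcal R(\kappa)\ge n^{-1/2+c}$ for some $c>0$, and hence $R/\mathcal R(\kappa)\to_p1$. Undoing the rescaling completes the proof. $\square$

### A.4 Completion of the Proof of Proposition 1

Fix $\kappa$, and choose $J$ by solving (5) and rounding. Section A.3 shows that the values of $\delta$ and $b$ at any solution are determined by the probability limits of $\hat{\mathbf m}$ and $\|\hat{\boldsymbol\beta}\|$. They are therefore unique.

Equation (6b) then determines $\omega$. Equation (6c) determines $\chi$, since its left side decreases strictly in $\chi$ and its right side increases. By Section A.1, the solution stays in a compact subset of the parameter domain when $\kappa$ ranges over a compact subset of $(0,\infty)$. Uniqueness thus implies continuity.

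For part 3, $\chi$ tends to one as $\kappa\to0$ and to zero as $\kappa\to\infty$, so we may choose $\kappa$ with $\chi=1/2$. Then (A.2) gives $\delta\le1$, whence $a_*\le2$ and $1/2\le\omega^2\le6$. Since $\eta=\tau^2\le1$, both $\alpha$ and $\nu$ are bounded by absolute constants. By (A.4) and (A.1),

$$b^2\ge c\,\kappa/\alpha\ge c\,k=c/2,$$

where $c$ depends only on the law of $D$. $\square$

### A.5 Proof of Theorem 2

We use the units of Section A.2. Let $\varepsilon_J=(\log J/T_0)^{1/2}$, $r_j=\mathbf f_j^\top\mathbf f_1/\sqrt{D_j}$ and $\|\boldsymbol\beta\|_D=\sum_j\sqrt{D_j}|\beta_j|$.

Given the loadings, the standardized outcomes have uniformly bounded sub-Gaussian norms. By Bernstein's inequality and a union bound, all sample variances are within a factor $1+O_p(\varepsilon_J)$ of the true ones, and $\max_j|\hat r_j-r_j|=O_p(\varepsilon_J)$. In particular, $\|\hat{\boldsymbol\beta}\|_D\le2\sum_j\hat w_j|\hat r_j|$ with probability tending to one.

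For small $x$, the event $|r_j|\le x$ implies $|f_j^\parallel|\le Cx(1+\|\mathbf f_j^\perp\|)$, where $\mathbf u=\mathbf f_1/\rho$. By Assumption 2, its probability is at most $Cx$. In part 1, apply (3) with $x=J^{-1/3}$, which is of larger order than $\varepsilon_J$. In part 2, apply it with $x=r$. With probability tending to one, $\|\hat{\boldsymbol\beta}\|_D\le N$, where $N=CJ^{1/3}$ in part 1 and $N=C/r$ in part 2. In both cases $N\varepsilon_J\to0$.

Next apply Lemma 1 with $\vartheta=\vartheta_0$ and $\mathbf d=\mathbf f_1$. It gives $\boldsymbol\beta^\circ$ with $\mathbf m(\boldsymbol\beta^\circ)=\mathbf f_1$ and $|\beta_j^\circ|\le C/J$. On its support, $D_j$ is bounded, $\beta_j^\circ$ has the sign of $r_j$, and $|r_j|\ge2r_0$ for some constant $r_0>0$.

With probability tending to one, $\boldsymbol\beta^\circ$ is therefore feasible in both problems, with $\sum_jw_j\le C$ and, after enlarging the constant in $N$, with $\|\boldsymbol\beta^\circ\|_D\le N$. It depends only on the loadings, so by (4) its risk is $O_p(J^{-1}+T_0^{-1})$.

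Let $\mathbf Z$ have rows $(\boldsymbol\lambda_t^\top,\epsilon_{1t}/\tau,\epsilon_{2t},\dots,\epsilon_{J+1,t})$ for $t\le T_0$, and let $\bar{\mathbf Z}$ be their mean. The residual vector of $\boldsymbol\beta$ is the demeaned version of $\mathbf Z\mathbf x(\boldsymbol\beta)$, where

$$\mathbf x(\boldsymbol\beta)=(\mathbf f_1-\mathbf m(\boldsymbol\beta),\ \tau,\ -\boldsymbol\beta).$$

If $\|\boldsymbol\beta\|_D\le N$, then $\|\mathbf x(\boldsymbol\beta)\|_1\le CN$.

The rows of $\mathbf Z$ are independent, isotropic and uniformly sub-Gaussian. For such matrices and bounded sets $\mathcal T$, Liaw et al. (2017) prove

$$\mathbb E\sup_{\mathbf x\in\mathcal T}\Big|\|\mathbf Z\mathbf x\|-\sqrt{T_0}\|\mathbf x\|\Big|\le C\,\mathbb E\sup_{\mathbf x\in\mathcal T}|\mathbf G^\top\mathbf x|,$$

where $\mathbf G$ is standard normal and $C$ depends only on the sub-Gaussian norm. For the unit $\ell_1$ ball, the right side is $O(\sqrt{\log J})$. Also $\|\bar{\mathbf Z}\|_\infty=O_p(\varepsilon_J)$. So the root mean squared residual equals $\|\mathbf x(\boldsymbol\beta)\|+O_p(N\varepsilon_J)$, uniformly over $\|\boldsymbol\beta\|_D\le N$.

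Comparing the criterion (1) at $\hat{\boldsymbol\beta}$ and at $\boldsymbol\beta^\circ$ gives

$$\|\mathbf x(\hat{\boldsymbol\beta})\|^2\le\tau^2+O_p(J^{-1}+N\varepsilon_J).$$

By (4), $R=\|\mathbf x(\hat{\boldsymbol\beta})\|^2-\tau^2+\{\bar{\mathbf Z}^\top\mathbf x(\hat{\boldsymbol\beta})\}^2=O_p(J^{-1}+N\varepsilon_J)$. This proves both parts. $\square$
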